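\documentclass[letterpaper,10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\brho}{\bar\rho}
\newcommand{\solve}{\textnormal{\textsc{Solve}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\huge Constraint-coupled Optimization with Unknown Costs:\\
The Optimal Trade-off among Samples,\\ Communication and Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
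We study networks of $N$ agents that minimize the average of local convex
costs under $m$ coupling constraints, when the costs can be accessed only
through noisy evaluations. Each agent takes $n$ samples, the network exchanges
information $k$ times, and the final decisions must be exactly feasible.
We prove that the best achievable worst-case error is
\[
\max\big\{n^{-1/2},\ n^{-(1-\theta^k)/2}N^{-(\theta-\theta^k)/2}\big\},
\quad \theta=\tfrac{m}{m+4},
\]
up to a factor $n^{o(1)}$ that depends on neither $N$ nor $k$.
The exponents are the same for every fixed local dimension $d\ge m$.
Although the agents have unrelated costs, larger networks need fewer
exchanges. To learn as fast as an isolated agent, two agents need about
$\log\log n$ exchanges, while $n^{m/4}$ agents need only two.
The rate is attained, without smoothness or strong convexity, by a primal
decomposition scheme in which the agents learn small random pieces of their
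dual functions. The lower bound holds for messages of any size and for smooth,
strongly convex costs.
\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Constraint-Coupled Optimization, Unknown Costs,
Minimax Rates
\end{IEEEkeywords}

\section{Introduction}

Many tasks in the control of networked systems require agents with private
decision variables to share a few resources. The resulting problems are called
constraint coupled~\cite{survey}. They are classically solved by decomposition,
in which the agents solve local problems and coordinate through
prices~\cite{dw} or through allocations of the resources~\cite{silverman}.
These methods take the local costs as given. In applications, a cost often has
to be inferred from experiments or simulations.

Camisa, Benevento and Notarstefano~\cite{source} addressed this situation by
running primal decomposition on estimated costs. Their analysis is asymptotic
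and assumes that every estimate converges uniformly on the whole local domain.
Their numerical study, however, concentrates the samples around the current
solution, which suggests that most of each cost need not be learned. This
raises a quantitative question. The part of its cost that an agent should learn
depends on the costs of the others, which are also unknown. \emph{How many
samples are needed, and how often must learning be interleaved with
coordination?}

A single agent can minimize a convex function from $n$ noisy values with error
$n^{-1/2}$, up to logarithms, see e.g.~\cite{fokkema}. Convergence rates for
multi-agent zeroth-order schemes are given in~\cite{tang}, and nearly optimal
query counts for decomposable problems with exact subgradients in~\cite{dong}.
Limited communication has been studied for agents that share one bandit
instance~\cite{tao} or one stochastic objective~\cite{woodworth}. The closest
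work is that of Duchi, Ruan and Yun~\cite{duchi}, where a single function of $d$
variables is sampled in a few nonadaptive batches. They find exponents that
improve geometrically with the number of batches, and nearly sequential rates
after $O(d\log\log n)$ batches. In our setting each agent samples adaptively,
but it sees only its own cost and it must get its own decision right.

Our contribution is to answer the question above. With $N$ agents, $m$ coupling
constraints, $n$ noisy samples per agent and $k$ network-wide exchanges, the
minimax error in the average cost is, up to a factor $n^{o(1)}$,
\begin{equation}
r(n,N,k)=\max\Big\{n^{-\frac12},\
n^{-\frac{1-\theta^k}{2}}N^{-\frac{\theta-\theta^k}{2}}\Big\},
\label{eq:rate}
\end{equation}
where $\theta=m/(m+4)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
We highlight three consequences. First, learning once and then optimizing
($k=1$) gives the rate $n^{-2/(m+4)}$, whatever the network size. Its exponent
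depends on the number of resources, and not on the local dimension. Second,
\eqref{eq:rate} equals the single-agent rate $n^{-1/2}$ exactly when
\begin{equation}
k\ \ge\ 1+\frac{\log(1+\log n/\log N)}{\log(1+4/m)}.
\label{eq:threshold}
\end{equation}
The $\log\log n$ requirement familiar from batched optimization therefore
disappears when $N$ is a power of $n$, and two exchanges suffice when
$N\ge n^{m/4}$. The reason is that agents with unrelated costs still face a
common price, and they can pool their samples to learn it. Third, if agents take
one sample and talk to their neighbors once per iteration, as in~\cite{source},
the single-agent rate is reached on every connected graph after a number of
iterations proportional to its diameter.

Several known ideas enter the proofs. The pooling step is a multilevel Monte
Carlo estimator~\cite{giles}. It is close to the multi-resolution estimator
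of~\cite{oneshot}, which uses a common grid for smooth losses drawn from one
distribution. Our functions are nonsmooth and unrelated, so each agent needs its
own adaptive partition. We build it from regions of Macbeath type~\cite{elr},
arranged in a hierarchy as in~\cite{afm}. The shrinking trust regions are in the
spirit of proximity scaling~\cite{hs}. The lower bound combines nested
perturbations, as in~\cite{duchi}, with pointer chasing~\cite{nw}.

Section~\ref{sec:problem} defines the model and Section~\ref{sec:algorithm}
describes the algorithm. Section~\ref{sec:prelim} collects the tools for its
analysis, which is completed in Section~\ref{sec:analysis}. The matching lower
bound is proved in Section~\ref{sec:lower}.

\section{Problem Statement}
\label{sec:problem}

We first specify the class of problems, and then the resources available to
solve them.

\subsection{Distributed Constraint-coupled Optimization}

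A network of $N\ge2$ agents has to solve
\begin{equation}
\begin{split}
f^\star=\min_{x_1,\dots,x_N}\ &\frac1N\sum_{i=1}^N f_i(x_i)\\
\text{subj. to}\ &\sum_{i=1}^N g_i(x_i)\le0,\quad x_i\in X_i\ \ \forall i.
\end{split}
\label{eq:problem}
\end{equation}
A right-hand side can be absorbed in the functions $g_i$. Fix integers
$m,d\ge1$ and a number $\gamma\in(0,1/2]$.

\begin{assumption}[Convexity and compactness]
\label{ass:convex}
Each $X_i$ is a nonempty compact convex subset of $\real^{d_i}$, with
$d_i\le d$. The cost $f_i:X_i\to[0,1]$ and the components of
$g_i:X_i\to[-1,1]^m$ are convex and continuous.
\end{assumption}

\begin{assumption}[Slater margin]
\label{ass:slater}
There are points $\bar x_i\in X_i$ with
$\frac1N\sum_i g_i(\bar x_i)\le-\gamma\1$.
\end{assumption}

Agent $i$ knows $X_i$, $g_i$ and the numerical parameters of the model. No
relation among the costs is assumed.

\subsection{Unknown Cost Functions and their Sampling}

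\begin{assumption}[Samples]
\label{ass:samples}
Agent $i$ can choose any $x\in X_i$ and observe $f_i(x)+\xi$, where $\xi$ is a
standard Gaussian variable, drawn independently for each sample.
\end{assumption}

As in~\cite{source}, samples are local experiments and are not subject to the
coupling constraints.

An \emph{$(n,k)$-protocol} is a possibly randomized procedure with $k$ phases.
In a phase, each agent samples adaptively, using its own observations and the
messages of earlier phases. The phase ends with an \emph{exchange}, in which
each agent sends an arbitrary message to all the others. On a connected graph
of diameter $D$, an exchange takes $D$ steps of communication between neighbors.
Each agent takes at most $n$ samples in total. After the last exchange, the
agents output points $\hat x_i$, which must be feasible for~\eqref{eq:problem}
with probability one. The minimax error is
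\[
\mathcal E(n,N,k)=\inf\,\sup\
\mathbb E\Big[\frac1N\sum_{i=1}^N f_i(\hat x_i)-f^\star\Big],
\]
with the infimum over $(n,k)$-protocols and the supremum over problems
satisfying the assumptions.

Throughout, $c$ and $C$ denote positive constants depending only on
$(m,d,\gamma)$. We set $H=\exp(\sqrt{\log n})$ and write $\Lambda$ for a factor
of the form $H^C$. The values of $c$, $C$ and $\Lambda$ may change from line to
line. The unit balls of the $\ell_1$ and $\ell_2$ norms in $\real^m$ are $B_1$
and $B_2$, and $e_1,\dots,e_m$ is the standard basis.

\section{Primal Decomposition with Pooled Learning}
\label{sec:algorithm}

We now describe the protocol. Give each agent an allocation variable $y$, and
let
\[
Z_i=\{(x,y):x\in X_i,\ g_i(x)\le y\le\1\}.
\]
The primal function of agent $i$ is $p_i(y)=\min\{f_i(x):(x,y)\in Z_i\}$. We
work with its conjugate
\[
Q_i(\mu)=\max_{(x,y)\in Z_i}\big[\ip{\mu}{y}-f_i(x)\big],
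\qquad\mu\in\real^m,
\]
and call $\mu$ a price (it is the negative of the usual multiplier). Put
$Q=\frac1N\sum_iQ_i$, $Q^\star=\min Q$ and
$S(\eps)=\{\mu:Q(\mu)\le Q^\star+\eps\}$.

Let $R=\max\{34m^2,3/\gamma\}$ and $U=2RB_1$. An \emph{$\eps$-frame} is a pair
$(\bmu,A)$, with $A$ an invertible matrix, such that
\begin{equation}
\bmu+AB_1\ \subset\ S(\eps)\ \subset\ \bmu+RAB_1 .
\label{eq:frame}
\end{equation}
The first $k-1$ phases compute increasingly accurate frames, and the last phase
computes the decisions. For a number $\nu\in[1,n]$ fixed later, the target
accuracies are
\begin{equation}
\begin{split}
\eps_t&=2\max\big\{\nu^{-1/2},(\nu N)^{-(1-\theta^t)/2}\big\},
\quad0\le t<k,\\
\eps_k&=\eps_{k-1}^{\theta}\,\nu^{-(1-\theta)/2}.
\end{split}
\label{eq:schedule}
\end{equation}
Phase $t$ starts from a common pair $(\bmu,A)$, and within it we write
\begin{equation}
\eps=\eps_{t-1},\quad \alpha=\frac{\eps_t}{9},\quad
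\tau=\frac{\alpha}{27R\eps},\quad \delta=\frac\tau8 .
\label{eq:parameters}
\end{equation}

\emph{Local solver.}
Agents take samples only through a routine $\solve(W,\mu,\eta)$, where
$W\subset Z_i$ is nonempty, compact and convex. It returns $(x,y)\in W$ and a
cost estimate $\hat f\in[0,1]$. The answer is \emph{correct} if
$f_i(x)\le\hat f$ and
\[
\ip\mu y-\hat f\ \ge\max_{(x',y')\in W}\big[\ip\mu{y'}-f_i(x')\big]-\eta .
\]
In that case $\ip\mu y-\hat f$ evaluates the maximum with accuracy $\eta$.

\emph{Trust regions.}
Agent $i$ first obtains a reference point $(x_i^0,y_i^0)$ from
$\solve(Z_i,\bmu,\eps)$. Let $h_j=2^j\eps$ for $j=0,\dots,J$, where $J$ is the
first index with $h_J\ge2R$. Define
\begin{align*}
W_{i,j}&=\{(x,y)\in Z_i:\|A^\top(y-y_i^0)\|_\infty\le h_j\},\\
q_{i,j}(u)&=\max_{(x,y)\in W_{i,j}}\big[\ip{\bmu+Au}{y}-f_i(x)\big],
\end{align*}
and $q_{i,-1}=q_{i,0}$. These functions are convex on $\real^m$, nondecreasing
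in $j$, and can be evaluated by \solve.

\emph{Trees.}
A \emph{cell} is a centrally symmetric convex body $E\subset\real^m$, and $sE$
is its dilation by $s$ about its center. For each $j$, agent $i$ has a $K$-ary
tree of depth $L$, where $K$ is given by Lemma~\ref{lem:expand} and $L$ is the
first integer with $H^L\ge5R/\delta$. A node $\sigma$ of depth $\ell$ carries a
cell $E_\sigma$ and affine functions $a_\sigma,b_\sigma$, meant to satisfy
\begin{equation}
|q_{i,j}-a_\sigma|,\ |q_{i,j-1}-b_\sigma|\le\eta_{j,\ell}
\quad\text{on }2E_\sigma,
\label{eq:node}
\end{equation}
where $\eta_{j,\ell}=5Rh_jH^{-\ell}$. The root has cell $U$. Its affine
functions have gradient $A^\top y_i^0$, and their values at $0$ are evaluations
of $q_{i,j}(0)$ and $q_{i,j-1}(0)$ with accuracy $h_j$. To \emph{expand} a node
is to compute its children by Lemma~\ref{lem:expand}. Their cells cover the
cell of the node. If incorrect answers make this computation impossible, the
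children are copies of the node. A node is expanded only when needed, and at
most once.

The root \emph{owns} all points of $U$. Each point owned by a node is also
owned by the first child whose cell contains it. Thus every $u\in U$ has
exactly one owner at each depth.

\emph{Reports.}
Let $\Psi_0(a,b)=a$ and $\Psi_j(a,b)=\max\{a-b-2\delta h_j,0\}$ for $j\ge1$.
For $u\in U$, set
\[
G_{i,j}^\ell(u)=\Psi_j(a_\sigma(u),b_\sigma(u)),
\]
where $\sigma$ is the owner of $u$ at depth $\ell$. For a node $\sigma$ of depth
$\ell<L$, let $\Delta_\sigma$ equal $G_{i,j}^{\ell+1}-G_{i,j}^\ell$ at the points
that $\sigma$ owns, and zero elsewhere. Computing $\Delta_\sigma$ only requires
expanding $\sigma$ and its ancestors.

In a phase $t<k$, for each $j$ and each $\ell<L$, agent $i$ draws
\begin{equation}
s_{j,\ell}=\big\lceil HK^\ell\eta_{j,\ell}^2/(N\alpha^2)\big\rceil
\label{eq:draws}
\end{equation}
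nodes of depth $\ell$ in tree $j$, independently and uniformly. Its report is
\begin{equation}
\hat G_i=\sum_{j=0}^J\Big[G_{i,j}^0+\sum_{\ell<L}
\frac{K^\ell}{s_{j,\ell}}\sum_{\sigma\text{ drawn for }(j,\ell)}
\Delta_\sigma\Big],
\label{eq:report}
\end{equation}
truncated to $[-n^m,n^m]$. The report is evaluated on a fixed
$(\alpha/R)$-net $\mathcal U\subset U$ for the $\ell_1$ norm, with at most
$C\alpha^{-m}$ points.

\emph{Frame update.}
From $\hat G=\frac1N\sum_i\hat G_i$ and $\lambda=\alpha/\eps$, all agents form
\begin{equation}
\begin{split}
T&=\Big\{\frac{u}{1+2\tau}:u\in\mathcal U,\
\hat G(u)\le\min_{\mathcal U}\hat G+4\alpha\Big\},\\
P&=\conv\big(T\cup((1-\lambda)T+\lambda B_1)\big).
\end{split}
\label{eq:update}
\end{equation}
The John ellipsoid of $P$ provides $u_0$ and $A_0$ with
\begin{equation}
u_0+A_0B_1\subset P\subset u_0+m^2A_0B_1 .
\label{eq:john}
\end{equation}
The new pair is $(\bmu+Au_0,AA_0)$.

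\emph{Last phase.}
Agent $i$ builds its trees entirely. For each leaf of tree $j$, with center $u$,
it stores the answer of $\solve(W_{i,j},\bmu+Au,\delta h_j)$. It also stores
finitely many triples $(x,g_i(x),1)$ whose second entries form a $\gamma$-net
of $g_i(X_i)$ for the $\ell_\infty$ norm. Denote the stored triples by
$(x_{il},y_{il},\hat f_{il})$. The agents exchange the pairs
$(y_{il},\hat f_{il})$ and solve the master problem
\begin{equation}
\begin{split}
\min_{\pi\ge0}\ &\frac1N\sum_{i,l}\pi_{il}\hat f_{il}\\
\text{subj. to}\ &\sum_{i,l}\pi_{il}y_{il}\le0,\quad
\sum_l\pi_{il}=1\ \ \forall i .
\end{split}
\label{eq:master}
\end{equation}
Ties are always broken by a common rule. The steps are collected in
Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{PD-Pool, at agent $i$}
\label{alg}
\begin{algorithmic}
\State \textbf{Initialization}: $(\bmu,A)=(0,I)$
\For{$t=1,\dots,k$}
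\State \textbf{Compute} $(x_i^0,y_i^0)$ by $\solve(Z_i,\bmu,\eps_{t-1})$
\If{$t<k$}
\State \textbf{Draw} nodes and compute the report~\eqref{eq:report}
\State \textbf{Exchange} reports
\State \textbf{Update} $(\bmu,A)$ by \eqref{eq:update}--\eqref{eq:john}
\Else
\State \textbf{Expand} all nodes and store the triples
\State \textbf{Exchange} the pairs $(y_{il},\hat f_{il})$
\State \textbf{Solve}~\eqref{eq:master}, output $\hat x_i=\sum_l\pi_{il}x_{il}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Some comments are in order. Local variables are never transmitted, and their
dimension matters only inside \solve. A single report can be a very poor
estimate of $Q_i$, since by~\eqref{eq:draws} an agent in a large network visits
few nodes. Only the average of the reports is accurate. Finally, a few agents
may have much steeper dual functions than the others. Splitting by the radius
$h_j$ and thresholding with $\Psi_j$ ensure that a coarse approximation of a
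steep part causes no bias where that part is inactive.

\section{Algorithm Analysis: Preliminary Results}
\label{sec:prelim}

We analyze the building blocks one at a time. Until the proof of
Theorem~\ref{thm:upper}, $n$ is assumed larger than a constant depending on
$(m,d,\gamma)$. No constant depends on the choice of $\nu\in[1,n]$.

The sequence~\eqref{eq:schedule} is nonincreasing and lies in
$[\nu^{-1/2},2]$. For $1\le t<k$ it satisfies
$\eps_t\ge\eps_{t-1}^\theta(\nu N)^{-(1-\theta)/2}$, as one checks for each of
the two terms defining $\eps_{t-1}$. Raising this inequality, and the
definition of $\eps_k$, to the power $(m+4)/2$ yields
\begin{equation}
\alpha^{-2}\le C\nu,\qquad
\alpha^{-2}\delta^{-m/2}\le
\begin{cases}C\nu N,&t<k,\\ C\nu,&t=k.\end{cases}
\label{eq:budget}
\end{equation}
Moreover, $\delta\eps=\alpha/(216R)$, $\delta\ge cn^{-1/2}$, $J\le C\log n$ and
$L\le C\sqrt{\log n}$.

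\subsection{Review of Duality and of Local Learning}

\begin{lemma}
\label{lem:dual}
The minimum of $Q$ is attained, $Q^\star=-f^\star$, and $(0,I)$ is a $2$-frame.
In any $\eps$-frame with $\eps\le2$, the vector $\bmu$ and the columns of $A$
have $\ell_1$ norm at most $R$.
\end{lemma}
\begin{proof}
For fixed points $x_i$, the average of allocations with $g_i(x_i)\le y_i\le\1$
can be any vector between $\frac1N\sum_ig_i(x_i)$ and $\1$. Hence
\eqref{eq:problem} is equivalent to minimizing the same cost over
$\prod_iZ_i$ subject to $\sum_iy_i=0$, and the minimax theorem gives
$\inf Q=-f^\star\in[-1,0]$. Using the Slater points, with average allocation
$\gamma\operatorname{sign}(\mu)$, we get
\[
\gamma\|\mu\|_1-1\le Q(\mu)\le\|\mu\|_1 .
\]
So the minimum is attained and $B_1\subset S(2)\subset(3/\gamma)B_1$. The last
claim follows from $\bmu\pm Ae_l\in S(2)\subset RB_1$.
\end{proof}

We use the following result of Fokkema, van der Hoeven, Lattimore and
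Mayo~\cite[Theorem~1]{fokkema}. Suppose that a convex function from a convex body
in $\real^p$ to $[0,1]$ is observed with independent centered noise satisfying
$\mathbb E\exp(\xi^2)\le2$. There is an algorithm whose $s$ queries have total
suboptimality at most $p^{3.5}\sqrt s\operatorname{polylog}(s,p,1/\beta)$ with
probability at least $1-\beta$.

\begin{lemma}
\label{lem:solve}
For $1/n\le\eta\le5R^2$, the routine \solve\ can be implemented with a fixed
number, at most $\Lambda\eta^{-2}$, of samples. If $\|\mu\|_1\le5R^2$, its answer
is correct with probability at least $1-n^{-2m-3}$.
\end{lemma}
\begin{proof}
Apply the quoted result, in the affine hull of $W$, to $f_i(x)-\ip\mu y$,
shifted and divided by a large constant. After $\Lambda\eta^{-2}$ queries, their
average $(x,y)$ is $\eta/2$-optimal with probability at least
$1-n^{-2m-3}/2$. With $\Lambda\eta^{-2}$ further samples, estimate $f_i(x)$
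within $\eta/4$ with the same confidence. To obtain $\hat f$, add $\eta/4$ and
truncate to $[0,1]$.
\end{proof}

\subsection{Properties of the Trust-region Functions}

Fix an $\eps$-frame and write $q_i(u)=Q_i(\bmu+Au)$ and $q=\frac1N\sum_iq_i$.
By Lemma~\ref{lem:dual}, $q$ is $R$-Lipschitz in the $\ell_1$ norm and
$q_{i,J}=q_i$. The next lemma shows that errors proportional to the radii
$h_j$ cost only $O(\tau\eps)$ on average, after a slight contraction of the
argument. It holds even though $h_j$ can be much larger than $\eps$.

\begin{lemma}
\label{lem:proximity}
If all reference points come from correct answers, then for every $u\in U$,
\[
\frac1N\sum_{i=1}^N\max_{0\le j\le J}\big[q_{i,j}(u)-\tau h_j\big]
\ge q\Big(\frac u{1+2\tau}\Big)-\frac\alpha3 .
\]
\end{lemma}
\begin{proof}
The affine function $\ell_i(u)=\ip{\bmu+Au}{y_i^0}-f_i(x_i^0)$ satisfies
$\ell_i\le q_i$ and $\ell_i(0)\ge q_i(0)-\eps$. Let $\bar\ell$ be the average of
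the $\ell_i$. By~\eqref{eq:frame},
\[
\bar\ell(\pm e_l)\le q(\pm e_l)\le Q^\star+\eps,\qquad
\bar\ell(0)\ge Q^\star-\eps .
\]
Hence $\|\nabla\bar\ell\|_\infty\le2\eps$. Let
$\omega_i=\max_{B_1}(q_i-\ell_i)$. Since $q_i-\ell_i$ is convex and nonnegative,
$\omega_i$ is at most the sum of its values at the $2m$ vertices of $B_1$.
Therefore $\frac1N\sum_i\omega_i\le4m\eps$.

Put $u'=u/(1+2\tau)$. Let $(x,y)$ attain the maximum defining $q_i(u')$, and let
$w=A^\top(y-y_i^0)$. Then $w$ is a subgradient of $q_i-\ell_i$ at $u'$, so
$\omega_i\ge\ip w{v-u'}$ for all $v\in B_1$. That is,
\[
\ip w{u'}\ge\|w\|_\infty-\omega_i .
\]
Take the first $j$ with $h_j\ge\|w\|_\infty$. Then $(x,y)\in W_{i,j}$ and
$h_j\le\eps+2\|w\|_\infty$. As $u=u'+2\tau u'$,
\begin{align*}
q_{i,j}(u)-\tau h_j
&\ge q_i(u')+2\tau\ip{\nabla\ell_i+w}{u'}-\tau h_j\\
&\ge q_i(u')+2\tau\ip{\nabla\ell_i}{u'}-\tau(\eps+2\omega_i).
\end{align*}
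Since $\|u'\|_1\le2R$, the average of the right-hand side is at least
$q(u')-(8R+1+8m)\tau\eps$. Finally, $1+8m\le R$ and $9R\tau\eps=\alpha/3$.
\end{proof}

\subsection{Piecewise-affine Approximation from Samples}

The exponent $m/2$ below is the classical one for the approximation of convex
bodies~\cite{dudley}. We need a version that leaves room around each cell, so
that it can be iterated. Its proof is in the Appendix.

\begin{lemma}
\label{lem:cover}
Let $E$ be a cell, let $\psi:\real^m\to\real$ be convex with $|\psi|\le1$ on
$2E$, and let $0<s\le1$. Then $E$ is covered by at most $Cs^{-m/2}$ cells $E'$
such that $2E'\subset\frac32E$ and, if $u'$ is the center of $E'$,
\[
\psi(u'+v)+\psi(u'-v)-2\psi(u')\le s\quad\text{for }u'+v\in2E'.
\]
\end{lemma}

\begin{lemma}
\label{lem:expand}
There is an integer $K\le CH^{m/2}$ with the following property. Let
$\psi_1,\psi_2$ be convex on $\real^m$ and within $\eta$ of known affine
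functions $a_1,a_2$ on $2E$. From their values at $CH^m$ points of $2E$, given
with accuracy $\eta/(8H)$, one can find $K$ cells $E'$ covering $E$, with
$2E'\subset2E$, and affine functions within $\eta/H$ of $\psi_1$ and $\psi_2$
on each $2E'$.
\end{lemma}
\begin{proof}
Use the norm whose unit ball is a translate of $E$. Each $\psi_l-a_l$ is convex
and bounded by $\eta$ on $2E$, hence $4\eta$-Lipschitz on $\frac32E$. Evaluate
it on a $1/(32H)$-net of $\frac32E$, extend by the nearest net point, and add
$a_l$. This gives a known function $\hat\psi_l$ within $\eta/(4H)$ of $\psi_l$
on $\frac32E$.

Apply Lemma~\ref{lem:cover} to $(\psi_1-a_1+\psi_2-a_2)/(2\eta)$ with
$s=1/(4H)$, and let $K$ be its bound on the number of cells, rounded up. The gap
between a convex function and a tangent at $u'$ is at most the second difference
at $u'$. So on each $2E'$, each $\psi_l$ is within $\eta/(2H)$ of an affine
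function.

Allowing repetitions, there are thus $K$ cells covering $E$, with
$2E'\subset\frac32E$, and affine functions within $3\eta/(4H)$ of
$\hat\psi_1,\hat\psi_2$ on each $2E'$. This property involves only known
functions, and any choice having it satisfies the claim.
\end{proof}

The functions $q_{i,j}$ and $q_{i,j-1}$ become $h_j$-Lipschitz in the $\ell_1$
norm after subtracting $\ip{A^\top y_i^0}{u}$. With correct answers, the error at
the root is therefore at most $(4R+1)h_j\le\eta_{j,0}$ on $2U$. By
Lemma~\ref{lem:expand}, \eqref{eq:node} then holds at every node. All
evaluation points lie in $2U$, so every call made from a valid frame is within
the range of Lemma~\ref{lem:solve}.

We record three more facts. By the definition of $L$,
\begin{equation}
\eta_{j,L}\le\delta h_j,\qquad
\eta_{j,\ell}\ge\delta\eps\ge c\alpha\quad(\ell<L).
\label{eq:levels}
\end{equation}
Since $H^L\le5RH/\delta$ and $C^L\le\Lambda$,
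\begin{equation}
K^L\le\Lambda\delta^{-m/2}\le\Lambda n^{m/4}.
\label{eq:leaves}
\end{equation}
Finally, expanding a node of depth $\ell$ in tree $j$, together with all its
ancestors, takes at most $\Lambda\eta_{j,\ell}^{-2}$ samples.

\subsection{Correctness of the Frame Update}

\begin{lemma}
\label{lem:update}
Suppose that $(\bmu,A)$ is an $\eps$-frame and that
\begin{equation}
q\Big(\frac u{1+2\tau}\Big)-\alpha\le\hat G(u)\le q(u)+\alpha
\label{eq:sandwich}
\end{equation}
for all $u\in\mathcal U$. Then the updated pair is a $9\alpha$-frame.
\end{lemma}
\begin{proof}
We express all sets in the coordinates $u$. Let $u\in S(\alpha)\subset RB_1$,
and let $\tilde u$ be a nearest net point. Then $q(\tilde u)\le Q^\star+2\alpha$
and $\hat G(\tilde u)\le Q^\star+3\alpha$. Hence
\[
Q^\star-\alpha\le\min_{\mathcal U}\hat G\le Q^\star+3\alpha,
\]
and $\tilde u/(1+2\tau)\in T$. The distance from this point to $u$ is at most
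$\alpha/R+4R\tau\le\lambda$. Thus $S(\alpha)\subset P+\lambda B_1$.

By~\eqref{eq:sandwich}, $q\le Q^\star+8\alpha$ on $T$. Also,
$q\le Q^\star+\eps$ on $B_1$ and $\lambda\eps=\alpha$. Convexity gives
$P\subset S(9\alpha)$, which proves the inner inclusion in~\eqref{eq:frame}.

Since $P$ contains a translate of $\lambda B_1$, \eqref{eq:john} implies
$\lambda B_1\subset m^2A_0B_1$. So $S(\alpha)\subset u_0+2m^2A_0B_1$. If
$u^\star$ minimizes $q$, each point of $S(9\alpha)$ has the form $9u-8u^\star$
with $u\in S(\alpha)$. Therefore $S(9\alpha)\subset u_0+34m^2A_0B_1$.
\end{proof}

\section{Algorithm Analysis: Convergence Result}
\label{sec:analysis}

We first treat a single phase and then combine the phases.

\subsection{Analysis of One Phase}

When $N$ is very large, some agents will receive incorrect answers. We handle
them by a coupling, which keeps the bounds independent of $N$.

Fix a phase that starts from an $\eps$-frame and condition on the past. Assign
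independent randomness to every call that an agent would make if it built its
trees entirely, whether or not the call is executed. The \emph{ideal run} is
obtained by going through these calls in order and replacing each incorrect
answer by a correct one. The indices of the drawn nodes are the same in both
runs and are independent of the trees. An agent is \emph{faulty} if one of its
answers is replaced. The other agents send the same message in both runs.

By~\eqref{eq:leaves}, an agent has at most $n^m$ possible calls, so it is faulty
with probability at most $n^{-m-3}$. By Markov's inequality, with probability at
least $1-n^{-2}$,
\begin{equation}
\text{at most }Nn^{-m-1}\text{ agents are faulty.}
\label{eq:faulty}
\end{equation}

\begin{proposition}
\label{prop:pool}
In a phase $t<k$, each agent takes at most $\Lambda\nu$ samples. If the phase
starts from an $\eps_{t-1}$-frame, it ends with an $\eps_t$-frame with
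probability at least $1-2n^{-2}$.
\end{proposition}
\begin{proof}
By \eqref{eq:draws}, \eqref{eq:budget}, \eqref{eq:levels} and
\eqref{eq:leaves}, the draws for a pair $(j,\ell)$ cost at most
\[
\Lambda s_{j,\ell}\eta_{j,\ell}^{-2}
\le\Lambda\Big(\frac{\delta^{-m/2}}{N\alpha^2}+\frac1{\alpha^2}\Big)
\le\Lambda\nu
\]
samples. There are at most $C\log^2n$ pairs. The reference point and the roots
cost at most $\Lambda\eps^{-2}\le\Lambda\nu$ samples.

By Lemma~\ref{lem:update}, it remains to prove~\eqref{eq:sandwich}. Consider the
ideal run and condition on its trees. By~\eqref{eq:node},
$|\Delta_\sigma|\le4\eta_{j,\ell}$ for a node of depth $\ell$ in tree $j$.
By~\eqref{eq:leaves}, the truncation in~\eqref{eq:report} is then inactive. Each
point has one owner at each depth, so the expectation of~\eqref{eq:report}
telescopes to $G_i=\sum_jG_{i,j}^L$.

\emph{Bias.} By \eqref{eq:node} and~\eqref{eq:levels}, we have
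$|G_{i,0}^L-q_{i,0}|\le\delta\eps$ and, for $j\ge1$,
\[
\max\{q_{i,j}-q_{i,j-1}-4\delta h_j,0\}\le G_{i,j}^L\le q_{i,j}-q_{i,j-1}.
\]
Summing the upper bounds gives $G_i\le q_i+\delta\eps$. Summing the lower bounds
up to any index $j$, and discarding the later nonnegative terms, gives
$G_i\ge q_{i,j}-8\delta h_j=q_{i,j}-\tau h_j$. By Lemma~\ref{lem:proximity}, the
average of the $G_i$ satisfies~\eqref{eq:sandwich} with $\alpha/3$ in place of
$\alpha$.

\emph{Fluctuations.} Fix $u\in\mathcal U$. A draw for $(j,\ell)$ contributes
$K^\ell\Delta_\sigma(u)/(Ns_{j,\ell})$ to $\hat G(u)$. These contributions are
independent. Each is nonzero with probability at most $K^{-\ell}$, and its
absolute value is at most
\[
\frac{4K^\ell\eta_{j,\ell}}{Ns_{j,\ell}}
\le\frac{4\alpha^2}{H\eta_{j,\ell}}\le\frac{C\alpha}H .
\]
Their variances sum to at most
\[
N\sum_{j,\ell}\frac{16K^\ell\eta_{j,\ell}^2}{N^2s_{j,\ell}}
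\le\frac{C\alpha^2\log^2n}{H}.
\]
By Bernstein's inequality, $\hat G(u)$ deviates from its mean by more than
$\alpha/3$ with probability at most $2\exp(-cH/\log^2n)$. Since
$|\mathcal U|\le Cn^{m/2}$, this happens somewhere on $\mathcal U$ with
probability at most $n^{-2}$.

\emph{Faulty agents.} Under~\eqref{eq:faulty}, the actual and ideal averages
differ by at most $2/n\le\alpha/3$. Adding the three errors
gives~\eqref{eq:sandwich}.
\end{proof}

\begin{proposition}
\label{prop:last}
In phase $k$, each agent takes at most $\Lambda\nu$ samples, and the output is
always feasible. If the phase starts from an $\eps_{k-1}$-frame, the output has
cost at most $f^\star+\eps_k$ with probability at least $1-n^{-2}$.
\end{proposition}
\begin{proof}
By \eqref{eq:budget}, \eqref{eq:levels} and \eqref{eq:leaves}, the number of
samples is at most $\Lambda\delta^{-m/2}\alpha^{-2}\le\Lambda\nu$. Each agent
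has stored an allocation within $\gamma$ of $g_i(\bar x_i)$,
so~\eqref{eq:master} is feasible. By convexity,
$g_i(\hat x_i)\le\sum_l\pi_{il}y_{il}$, so the output is feasible
for~\eqref{eq:problem}.

Define the convex functions
\[
\hat q_i(u)=\max_l\big[\ip{\bmu+Au}{y_{il}}-\hat f_{il}\big],\qquad
\hat q=\frac1N\sum_i\hat q_i .
\]
In the ideal run $\hat f_{il}\ge f_i(x_{il})$, so $\hat q_i\le q_i$. Given
$u\in U$ and $j$, take a leaf of tree $j$ whose cell contains $u$, and let $u'$
be its center. Let $\Gamma$ be $q_{i,j}$ minus the affine function that this
leaf contributes to $\hat q_i$. Then $\Gamma\ge0$ and
$\Gamma(u')\le\delta h_j$. By \eqref{eq:node} and~\eqref{eq:levels},
\[
\Gamma(u)\le\Gamma(u)+\Gamma(2u'-u)\le2\Gamma(u')+4\delta h_j\le\tau h_j .
\]
Thus $\hat q_i\ge\max_j[q_{i,j}-\tau h_j]$ on $U$, and
Lemma~\ref{lem:proximity} applies. In both runs $|\hat q_i|\le C$ on $U$. Hence,
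under~\eqref{eq:faulty}, the actual $\hat q$ satisfies~\eqref{eq:sandwich} in
place of $\hat G$, on all of $U$.

If $u$ is on the boundary of $U$, then $u/(1+2\tau)\notin RB_1$. For a minimizer
$u^\star$ of $q$, the frame property and $\eps\ge9\alpha$ give
\[
\hat q(u)>Q^\star+\eps-\alpha\ge Q^\star+\alpha\ge\hat q(u^\star).
\]
By convexity, $\hat q$ attains its global minimum in $U$, and therefore
$\min\hat q\ge Q^\star-\alpha$. By linear programming duality, $-\min\hat q$ is
the value of~\eqref{eq:master} with the coupling inequality replaced by an
equality. So the value of~\eqref{eq:master} is at most $f^\star+\alpha$.
Finally, $f_i(\hat x_i)\le\sum_l\pi_{il}\hat f_{il}$ for every agent that is not
faulty, and faulty agents add at most $n^{-m-1}\le\alpha$ to the average cost.
\end{proof}

\subsection{Convergence Theorem}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:convex}--\ref{ass:samples}, there is a constant
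$C=C(m,d,\gamma)$ such that, for all $n\ge2$, $N\ge2$ and $k\ge1$,
\[
\mathcal E(n,N,k)\le e^{C\sqrt{\log n}}\ r(n,N,k).
\]
\end{theorem}
\begin{proof}
For $n$ below a constant, any feasible output suffices. One is obtained by
solving~\eqref{eq:master} with the $\gamma$-nets alone.

Let $n$ be large, and let $k_0$ be the first integer with
$\theta^{k_0}\log n\le1$. Since $r(n,N,k_0)\le2n^{-1/2}$, we may assume
$k\le k_0\le C\log\log n$. By Propositions~\ref{prop:pool} and~\ref{prop:last},
Algorithm~\ref{alg} takes at most $H^{C_1}\nu$ samples per agent, for a constant
$C_1$ independent of $\nu$. Choose $\nu=nH^{-C_1}$, which is at least $1$. The
algorithm is then an $(n,k)$-protocol.

It starts from an $\eps_0$-frame by Lemma~\ref{lem:dual}. By the two
propositions, its error is at most $\eps_k$, except with probability
$2kn^{-2}\le1/n$. The error never exceeds $1$, and~\eqref{eq:schedule} gives
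\[
\eps_k\le2r(\nu,N,k)\le2H^{C_1/2}\,r(n,N,k).\qedhere
\]
\end{proof}

The theorem has the following consequence for peer-to-peer networks.

\begin{corollary}
Suppose that, at each iteration, every agent can take one sample and send one
message to each neighbor in a connected graph of known diameter $D$. For every
horizon $t\ge CD$, the agents can compute in $t$ iterations a feasible point
with expected error at most $t^{-1/2}e^{C\sqrt{\log t}}$.
\end{corollary}
\begin{proof}
Take $n=\lfloor t/2\rfloor$ and the least $k$ satisfying~\eqref{eq:threshold}.
Since $N>D$ and $N\ge2$, we have $\log n/\log N\le1+\log_2(t/D)$. Hence
$kD\le t/2$ when $t/D$ exceeds a constant. The sample budget of each phase of
Algorithm~\ref{alg} is fixed and common to all agents, so sampling and exchanges
fit in $t$ iterations.
\end{proof}

\section{Optimality of the Rate}
\label{sec:lower}

We now show that no protocol improves on~\eqref{eq:rate}. We hide the solution
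at the end of a chain of nested cubes. Each cube contains a perturbation of the
cost that points to the next cube, and consecutive perturbations belong to
different teams of agents. Even with all its samples, the network can follow
only one link per phase. In the last cube, every agent must find a private sign
with its own samples.

\begin{theorem}
\label{thm:lower}
Let $d\ge m$. There is a constant $c=c(m)>0$ such that, for all $n\ge1$,
$N\ge2$ and $k\ge1$,
\[
\mathcal E(n,N,k)\ge c\ r(n,N,k).
\]
This holds even if the $g_i$ are linear, all $X_i$ and $g_i$ are public, and
$\frac\kappa2I\preceq\nabla^2f_i\preceq\frac{3\kappa}2I$ for a constant
$\kappa=\kappa(m)>0$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $m$. We choose small constants
$a\le1/4$, $\kappa\le1$ and $b\le1$, in this order, and $C$ does not depend
on~$b$.

\emph{Radii.} Put $\brho_t=(nN)^{-(1-\theta^t)/4}$ for $0\le t<k$, and
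$\brho_k=\brho_{k-1}^{\,\theta}n^{-(1-\theta)/4}$. Then $\brho_k^2$ is the second
term in~\eqref{eq:rate}, and
\begin{equation}
\brho_t^4\Big(\frac{\brho_t}{\brho_{t-1}}\Big)^m=
\begin{cases}1/(nN),&1\le t<k,\\ 1/n,&t=k.\end{cases}
\label{eq:radii}
\end{equation}
Assume for now that $n\brho_k^4\ge8^m$, so that $r(n,N,k)=\brho_k^2$. Backward
induction in~\eqref{eq:radii} gives $\brho_t\le\brho_{t-1}/8$ for all $t\ge1$.
Let $\rho_t$ be the power of two in $(b\brho_t/2,b\brho_t]$. Then
$\rho_t\le\rho_{t-1}/4$.

Let $z_0=0$. For $1\le t\le k$, draw $z_t-z_{t-1}$ independently and uniformly
from
\[
2\rho_t\mathbb Z^m\cap[-a\rho_{t-1},a\rho_{t-1}]^m .
\]
This set has $M_t\ge(a\rho_{t-1}/(2\rho_t))^m$ points, so
\begin{equation}
\frac{\rho_t^4}{M_t}\le\frac{Cb^4}{nN}\ \ (1\le t<k),\qquad
\frac{\rho_k^4}{M_k}\le\frac{Cb^4}{n}.
\label{eq:info}
\end{equation}
Let $V_t=z_t+(-\rho_t,\rho_t)^m$. Then $V_t\subset\frac12V_{t-1}$, and the $M_t$
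possible positions of $V_t$, given $z_{t-1}$, are disjoint. Also,
$z_k\in2\rho_k\mathbb Z^m$.

\emph{Instances.} Form teams $0$ and $1$, each with $N_0=\lfloor N/2\rfloor$
agents. A leftover agent has $X_i=\{0\}$ and $g_i=0$. For the other agents
$X_i=[-1,1]^m$, with $g_i(x)=x$ in team $0$ and $g_i(x)=-x$ in team $1$.
Assumption~\ref{ass:slater} holds because $2N_0/N\ge2/3$.

Fix a smooth function $\chi:\real^m\to[0,1]$, supported in $(-1,1)^m$ and equal
to $1$ on $[-\frac12,\frac12]^m$. For $0\le t<k$, define
\[
\psi_t(x)=-2\ip{z_{t+1}-z_t}{x-z_t}\,\chi\Big(\frac{x-z_t}{\rho_t}\Big).
\]
Draw independent uniform signs $s_{i,z}$, for $z\in2\rho_k\mathbb Z^m$. For
agent $i$ in team $w$, set
\begin{align*}
\phi_i(x)={}&\frac12\|x\|_2^2+\sum_{t\equiv w\ (\mathrm{mod}\ 2)}\psi_t(x)\\
&+a\rho_k\sum_zs_{i,z}\ip{e_1}{x-z}\,\chi\Big(\frac{x-z}{\rho_k}\Big),\\
f_i(x)={}&\frac12+\kappa\big(\phi_i(x)-\ip{\1}{g_i(x)}\big).
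\end{align*}
Each perturbation has Hessian norm at most $Ca$. The Hessian of $\psi_t$
vanishes outside $V_t\setminus\frac12V_t$, and these shells are disjoint. The
terms of the last sum also have disjoint supports. So
$\frac12I\preceq\nabla^2\phi_i\preceq\frac32I$ for small $a$, and
$0\le f_i\le1$ for small $\kappa$.

\emph{Optimal solution.} Write $s_i=s_{i,z_k}$, and let $\bar s_w$ be its
average over team $w$. Let $v_w$ be the sum of $z_{t+1}-z_t$ over the indices
$t<k$ of parity $w$, so that $v_0+v_1=z_k$. On the closure of $\frac12V_k$,
\[
\nabla\phi_i(x)=x-2v_w+a\rho_ks_ie_1 .
\]
The points
\begin{equation}
x_i^\star=z_k-a\rho_k\Big(s_i-\frac{\bar s_w-\bar s_{1-w}}2\Big)e_1
\label{eq:optimum}
\end{equation}
lie in that cube and satisfy $\sum_ig_i(x_i^\star)=0$. The gradient
$\nabla\phi_i(x_i^\star)$ equals $p$ in team $0$ and $-p$ in team $1$, where
\[
p=v_1-v_0+\tfrac12a\rho_k(\bar s_0-\bar s_1)e_1,\qquad\|p\|_\infty\le1 .
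\]
The optimality conditions therefore hold with the nonnegative multiplier
$\kappa(\1-p)$. By strong convexity of the Lagrangian, every feasible point
satisfies
\begin{equation}
\frac1N\sum_if_i(x_i)-f^\star\ge\frac\kappa{4N}\sum_i\|x_i-x_i^\star\|_2^2 .
\label{eq:growth}
\end{equation}
By~\eqref{eq:optimum}, flipping $s_i$ moves $x_i^\star$ by
$(2-1/N_0)a\rho_k\ge a\rho_k$.

\emph{One link per phase.} Fix a protocol. Let $\mathbb P$ be the joint law of
the instance, the randomness of the protocol and all observations. Let
$\tilde{\mathbb P}$ be the law obtained when, in each phase $t$, the terms
$\psi_j$ with $j\ge t$ are deleted from the observed values.

Under $\tilde{\mathbb P}$, consider a sample taken in phase $t$ by an agent of
team $w$. Let $j\in\{t,t+1\}$ have parity $w$. All observations of earlier
phases, and this agent's observations in phase $t$, involve only terms
$\psi_{j'}$ with $j'\le j-2$. Whether and where the sample is taken is thus
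determined by $z_0,\dots,z_{j-1}$, the signs, the noise and the randomness of
the protocol.

If $j\ge k$, no term is deleted from this sample. If $j<k$, the sum of the
deleted terms is supported in $V_j$ and bounded by $C\rho_j^2$. Given the
variables just listed, the sample lies in $V_j$ with probability at most
$1/M_j$. There are at most $nN$ samples. The chain rule for relative entropy
and~\eqref{eq:info} yield
\[
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le nN\cdot\frac{Cb^4}{nN}=Cb^4 .
\]
For small $b$, Pinsker's inequality bounds the total variation distance between
the two laws by $1/8$.

\emph{Private signs.} Let $i$ belong to the team with the parity of $k$. For
this team $j\le k$ in every phase. So, under $\tilde{\mathbb P}$, its samples
are independent of $z_k-z_{k-1}$, and agent $i$ takes on average at most $n/M_k$
samples in $V_k$.

Pair each instance with the one in which $s_{i,z_k}$ is flipped. This pairing
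preserves the prior. It changes only $f_i$, only on $V_k$, and by at most
$2\rho_k^2$. Under $\tilde{\mathbb P}$, the relative entropy between the
executions on paired instances is thus on average at most
$2\rho_k^4n/M_k\le Cb^4$. For small $b$, their total variation distance is on
average at most $1/4$.

Let $F_i$ be the event $\|\hat x_i-x_i^\star\|_2\ge a\rho_k/2$. Any value of
$\hat x_i$ produces this event for at least one instance of each pair. Hence
$\tilde{\mathbb P}(F_i)\ge3/8$ and $\mathbb P(F_i)\ge1/4$. Summing over the team
in~\eqref{eq:growth}, the expected error under $\mathbb P$ is at least
$c\rho_k^2$, which is a constant multiple of $r(n,N,k)$ up to a factor $4$.

\emph{Remaining case.} If $n\brho_k^4<8^m$, then $r(n,N,k)\le Cn^{-1/2}$. Use
the same instances without the terms $\psi_t$, with $z_k=0$, $M_k=1$, and
$\rho_k$ the power of two in $(bn^{-1/4}/2,bn^{-1/4}]$. Then
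$\tilde{\mathbb P}=\mathbb P$, and the last step gives an expected error of at
least $cn^{-1/2}$.
\end{proof}

The theorem also quantifies the cost of learning each $f_i$ uniformly, as
assumed in~\cite{source}. Estimates with expected uniform error $\zeta$ give a
protocol with one exchange and error at most $2\zeta$, for any coupling. Taking
$m=d$ shows that $\zeta\ge cn^{-2/(d+4)}$ in the worst case, even for smooth,
strongly convex costs. By contrast, with the single coupling constraint
of~\cite{source}, Algorithm~\ref{alg} has error $n^{-2/5+o(1)}$ after one
exchange, in every fixed dimension. After two exchanges it has error
$n^{-1/2+o(1)}$ as soon as $N\ge n^{1/4}$.

\section{Conclusions}

We determined, up to a factor $n^{o(1)}$, the minimax error of
constraint-coupled optimization with noisy cost evaluations, jointly in the
number of samples, agents and exchanges. The number of coupling constraints
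sets the exponents, and a large network can replace most exchanges by pooling
its samples to learn the price. The results count samples and exchanges only.
We have not bounded the arithmetic cost of the protocol, and its constants and
message sizes grow rapidly with $m$. The optimal trade-off with exact
evaluations, or with samples that must be jointly feasible, is not addressed
here.

\appendix[Proof of Lemma~\ref{lem:cover}]

By John's theorem, after an affine change of variables, $E$ is centered at $0$
and $B_2\subset E\subset\sqrt mB_2$. Put $\varphi=\psi+8\|\cdot\|_2^2$ and
\[
M(u)=\{v:\varphi(u+v)+\varphi(u-v)-2\varphi(u)\le s\}.
\]
This is a symmetric convex body contained in $\frac14B_2$.

\emph{Nearby regions are comparable.} After subtracting a tangent at $u$, the
function $\varphi$ is nonnegative, and it is at most $s$ on $u+M(u)$. Let
$u'\in u+\frac12M(u)$ and $v\in\frac12M(u)$. The second difference at $u'$ with
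increment $v$ is then at most $2s$. By convexity it is at most $s$ with
increment $v/2$, so $\frac14M(u)\subset M(u')$. If $u'\in u+\frac18M(u)$, this
gives $u\in u'+\frac12M(u')$, and the roles of the two points can be exchanged.
Hence
\begin{equation}
\tfrac14M(u)\subset M(u')\subset4M(u)\quad\text{for }u'\in u+\tfrac18M(u).
\label{eq:comparable}
\end{equation}

\emph{Small regions have many $s$-subgradients.} Let $\partial_s\varphi(u)$ be
the set of $y$ such that $\varphi(u+v)\ge\varphi(u)+\ip yv-s$ for all $v$. We
claim that
\begin{equation}
\vol M(u)\cdot\vol\partial_s\varphi(u)\ge cs^m .
\label{eq:mahler}
\end{equation}
Take a subgradient $y_0$ at $u$, and let
\[
F(v)=\varphi(u+v)-\varphi(u)-\ip{y_0}v,\qquad O=\{F\le s/2\}.
\]
The set $O$ is a convex body with $0$ in its interior, and
$O\cap(-O)\subset M(u)$. For $y$ in the polar body $O^\circ$, convexity gives
$\frac s2\ip yv\le\max\{s/2,F(v)\}$. Thus
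$y_0+\frac s2O^\circ\subset\partial_s\varphi(u)$.

Choose $y_1,\dots,y_m\in O^\circ$ with the largest absolute determinant $\Delta$.
Then $\vol O^\circ\ge\Delta/m!$. By Cramer's rule, each point of $O^\circ$ is a
linear combination of the $y_l$ with coefficients in $[-1,1]$. So $O\cap(-O)$
contains $\{v:\sum_l|\ip{y_l}v|\le1\}$, which has volume $2^m/(m!\Delta)$. This
proves~\eqref{eq:mahler}.

\emph{There are few $s$-subgradients overall.} Let
\[
\Sigma=\{(u,y):u\in\tfrac32E,\ y\in\partial_s\varphi(u)\}.
\]
Since $|\varphi|\le C$ on $2E$, the set $\Sigma$ lies in a ball of radius $C$.
Any two of its points satisfy $\ip{u-u'}{y-y'}\ge-2s$. If $u+y=u'+y'$, this
reads $\|u-u'\|_2^2\le2s$. Integrating in the coordinates $(u,u+y)$ gives
$\vol\Sigma\le Cs^{m/2}$. By~\eqref{eq:mahler},
\begin{equation}
\int_{\frac32E}\frac{du}{\vol M(u)}\le Cs^{-m/2}.
\label{eq:integral}
\end{equation}

\emph{Packing and covering.} Consider points $u_l\in E$ such that the sets
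$u_l+\frac1{34}M(u_l)$ are disjoint. By~\eqref{eq:comparable}, each such set
contributes at least $136^{-m}$ to~\eqref{eq:integral}. So there are at most
$Cs^{-m/2}$ points, and we can take a maximal family.

For any $u\in E$, the set $u+\frac1{34}M(u)$ meets some
$u_l+\frac1{34}M(u_l)$. Applying~\eqref{eq:comparable} twice, at a common point,
gives $M(u)\subset16M(u_l)$. Therefore $u\in u_l+\frac{17}{34}M(u_l)$, and the
cells $E'=u_l+\frac12M(u_l)$ cover $E$. They satisfy
$2E'\subset E+\frac14B_2\subset\frac32E$. Finally, the second differences of
$\psi$ are at most those of $\varphi$. \hfill$\square$

\end{document}
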